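# A Quasi-Polynomial Time MCMC Method for Continuous k-DPPs with Any Stationary Kernel on a Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from continuous $k$-determinantal point processes whose domain is a convex body in $\mathbb R^d$ and whose kernel is continuous and stationary. After a polynomial time rounding of the body, we generate an $\epsilon$-approximate sample with $\exp(O(\log^8(kd/\epsilon)))$ kernel evaluations, membership queries and exact real arithmetic operations. The kernel is a black box, and the bound does not depend on its spectrum, bandwidth or smoothness. The main step is a structure theorem. Outside a set of small probability, each conditional distribution of the Gibbs sampler is dominated, up to a quasi-polynomial factor, by a computable mixture of exponential tilts of the uniform distribution.

## 1. Introduction

Determinantal point processes (DPPs) are random configurations of mutually repelling points. They originate in the description of fermions (Macchi, 1975) and are used in machine learning to select diverse subsets (Kulesza & Taskar, 2012). On continuous domains they serve as models in spatial statistics (Lavancier et al., 2015) and as designs for kernel interpolation (Belhadji et al., 2020).

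Formally, let $L$ be a real positive semi-definite kernel, and write $\det_L(S)=\det(L(x,y))_{x,y\in S}$ for a finite set $S$. The $k$-DPP of $L$ on $\Omega\subset\mathbb R^d$ is the distribution on $k$-subsets of $\Omega$ with density proportional to $\det_L(S)$. It is defined whenever this function has positive integral. The kernel is *stationary* if it is defined on all of $\mathbb R^d$ and $L(x,y)$ depends only on $x-y$.

Rezaei & Oveis Gharan (2019) proved that the Gibbs sampler for a $k$-DPP mixes in $\mathrm{poly}(k)$ steps from a suitable start. A step deletes one point, leaving a set $S$, and draws a new point with density proportional to

$$F_S(x)=\det\nolimits_L(S\cup\{x\})/\det\nolimits_L(S).$$

They implement this by rejection from the uniform distribution. The cost is bounded by $\sup_xL(x,x)\,\mathrm{vol}(\Omega)$ divided by the sum of the eigenvalues of $L$ beyond the top $k$. For smooth kernels this can be arbitrarily large even when $k$ and $d$ are fixed, and they asked for larger classes of kernels on which the chain can be simulated. The difficulty is that $F_S$ is not log-concave, and its mass may lie in a tiny part of $\Omega$.

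In this work we simulate the chain in quasi-polynomial time for all continuous stationary kernels on all convex bodies.

### 1.1. Results

We assume exact real arithmetic and an oracle that evaluates $L$ exactly on $\mathbb R^d$. The body $\Omega$ is given by a membership oracle and two concentric balls, of radii $r_0$ inside it and $R_0$ around it. An $\epsilon$-approximate sample is one whose law is within total variation distance $\epsilon$ of the target.

**Theorem 1.1.** *Let $\Omega\subset\mathbb R^d$ be a convex body and $L$ a continuous stationary kernel whose $k$-DPP on $\Omega$ is defined. For $0<\epsilon<1/2$, an $\epsilon$-approximate sample can be generated with*

$$\exp\big(O(\log^8(kd/\epsilon))\big)+\mathrm{poly}(d,\log(R_0/r_0))$$

*oracle calls and arithmetic operations. The implied constants are absolute.*

Some assumption on the kernel is necessary. If $L(x,y)=g(x)g(y)$ for a bump $g$ hidden in one orthant of $[-1,1]^d$, then even $k=1$ requires $2^{\Omega(d)}$ evaluations.

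The second term in the bound pays for an affine map after which

$$B(0,1)\subseteq\Omega\subseteq B(0,D),\qquad D=2d^2$$

(Grötschel et al., 1988). Affine maps preserve stationarity, so we assume this position from now on. We also assume $k,d\ge2$: the case $k=1$ is uniform sampling, and for $d=1$ we add a dummy coordinate. Put

$$\ell=\log(kd/\epsilon).$$

By decreasing $\epsilon$ we may assume that $\ell$ exceeds any given absolute constant.

**Definition 1.1.** Let $\mu$ be the uniform distribution on $\Omega$, and let $\Lambda(\theta)=\log\int e^{\theta\cdot x}d\mu$. The *tilt* $\mu_\theta$ has density $e^{\theta\cdot x-\Lambda(\theta)}$ with respect to $\mu$. For a finite set $\Theta\subset\mathbb R^d$, put $\Pi_\Theta(x)=\sum_{\theta\in\Theta}e^{\theta\cdot x-\Lambda(\theta)}$.

Tilts are log-concave and therefore easy to sample. The next theorem shows that a short list of them is a good proposal.

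**Theorem 1.2.** *Let $\Omega$ and $L$ be as above. Let $S\subset\Omega$ satisfy $|S|<k$, $\det_L(S)>0$ and $Z:=\int F_S\,d\mu>0$. Using one sample from $\mu$ and $e^{O(\ell^3)}$ kernel evaluations and operations, Algorithm 1 returns a set $\Theta$ such that, with probability at least $1-2\epsilon$,*

$$\int_{\{F_S>QZ\,\Pi_\Theta\}}F_S\,d\mu\le\epsilon Z,\qquad\text{where } Q=e^{O(\ell^8)}.$$

Apart from that one sample, Algorithm 1 never looks at the body.

**Applications to weighted kernels.** DPP models often multiply a stationary kernel by a quality function.

**Corollary 1.3.** *Let $\psi:\Omega\to[0,H]$, with $H\ge1$, be continuous, convex and given by an evaluation oracle. Then Theorem 1.1 holds for the kernel $e^{-\psi(x)/2}L(x,y)e^{-\psi(y)/2}$, with $kdH/\epsilon$ in place of $kd/\epsilon$.*

*Proof.* Let $n=\lceil CkH^2/\epsilon\rceil$ for a large constant $C$. Apply Theorem 1.1 to the convex body $\{(x,y)\in\Omega\times\mathbb R^n:|y|\le1-\psi(x)/n\}$, with a kernel that ignores $y$. Integrating out $y$ gives each point the weight $(1-\psi/n)^n=e^{-\psi-O(H^2/n)}$, so the additional error is $O(kH^2/n)$. ∎

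### 1.2. Comparison with Previous Work

Earlier samplers fall into two families. Spectral algorithms follow Hough et al. (2006) and need the eigenfunctions of $L$ on $\Omega$, or a low rank approximation with tractable integrals (Affandi et al., 2013). MCMC methods need only evaluations of $L$, and their mixing is well understood (Rezaei & Oveis Gharan, 2019; see Anari et al., 2021, for the sharp discrete bound). Their cost lies in the conditional step.

Kernel-independent proposal distributions are known on the line, through leverage score bounds for sparse Fourier sums (Chen et al., 2016; Avron et al., 2019; Erdélyi et al., 2020). Taking products of such bounds costs a factor exponential in $d$. To our knowledge, no earlier sampler for the whole class in Theorem 1.1 has a bound that is independent of the kernel and subexponential in $\min(k,d)$.

Several ingredients of the proof have precedents.

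1. Lemma 3.1 reduces to sparse Fourier sums, as in the works just cited.
2. Eldan (2018) and Austin (2019) decompose measures with low gradient complexity into mixtures of approximate tilts. Theorem 1.2 is in the same spirit, but gives domination and an algorithm.
3. Lemma 4.2 is a variant of the covering theorem of Diakonikolas & Kane (2020). Lemma 4.1 is a quantitative analogue of Green's (1989) restriction theorem.
4. The integral in Lemma 5.2 is of the type used by Waelbroeck (1960) and Berndtsson & Andersson (1982).

We prove the versions that we need.

## 2. Background

The letters $C,c$ denote positive absolute constants. We write $m_\theta=\nabla\Lambda(\theta)\in\Omega$ for the mean of $\mu_\theta$.

### 2.1. Stationary Kernels

Fix $S$ as in Theorem 1.2 and write $F=F_S$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $L$ on $\mathbb R^d$. Translations are isometries of $\mathcal H$.

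The projection of $L(\cdot,x)$ onto the span of $\{L(\cdot,z):z\in S\}$ has the form $\sum_{z\in S}b_z(x)L(\cdot,z)$. Each function $b_z$ lies in that same span, and the squared norm of the residual is $F(x)$. Hence

$$F(x)=\max\{f(x)^2:\|f\|_{\mathcal H}\le1,\ f|_S=0\}.$$

Applying the projection to a translate of $f$ gives, for all $x,y$ and $\|f\|_{\mathcal H}\le1$,

$$\Big|f(x+y)-\sum_{z\in S}b_z(x)f(z+y)\Big|\le\sqrt{F(x)}.\tag{1}$$

By Bochner's theorem, $L(x,y)=\int e^{i\xi\cdot(x-y)}d\nu(\xi)$. The Cauchy–Binet formula then gives

$$\det\nolimits_L(x_1,\dots,x_n)=\frac1{n!}\int|\det(e^{i\xi_a\cdot x_b})_{a,b}|^2\,d\nu^{\otimes n}.$$

So $F$ is a nonnegative mixture of functions $|h|^2$, where each $h$ is a linear combination of at most $k$ plane waves $e^{i\xi\cdot x}$.

**Theorem 2.1** (Erdélyi, 2016, Theorem 2.3). *If $h$ is a linear combination of at most $k$ plane waves on $\mathbb R$ and $I$ is an interval, then $\max_I|h|^2\le(\pi k/2)^2|I|^{-1}\int_I|h|^2$.*

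### 2.2. Log-Concave Measures and the Gibbs Sampler

A real log-concave variable with standard deviation $\sigma$ exceeds its mean with probability at least $1/e$, and its density is at most $1/\sigma$ (Lovász & Vempala, 2007). So it exceeds its mean by $\sigma/10$ with probability at least $1/4$. A density equal to $e^{-b|x|^2/2}$ times a log-concave function has covariance at most $I/b$ (Brascamp & Lieb, 1976).

We use the stochastic localization of Eldan (2013) in the following form.

**Theorem 2.2** (Bizeul & Klartag, 2025, Section 2, Proposition 2.3 and equation (44), with Klartag, 2023). *Let $\rho$ be compactly supported, isotropic and log-concave on $\mathbb R^d$. There are random probability measures $\rho_\tau\propto e^{Y_\tau\cdot x-\tau|x|^2/2}\rho$ with $\mathbb E\rho_\tau=\rho$, whose means are $a_\tau=\int_0^\tau\mathrm{Cov}(\rho_u)\,dW_u$ for a Brownian motion $W$. If $\tau_0\le c/\log^2d$, then the event*

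$$\mathcal E=\{I/2\preceq\mathrm{Cov}(\rho_\tau)\preceq2I\ \text{ for all }\tau\le\tau_0\}$$

*has probability at least $1/2$.*

The exponential supermartingale of $u\cdot a_\tau$ then gives

$$\mathbb E[e^{u\cdot a_{\tau_0}}\mid\mathcal E]\le2e^{2\tau_0|u|^2}\qquad(u\in\mathbb R^d).\tag{2}$$

**Theorem 2.3** (Lovász & Vempala, 2006). *In time $\mathrm{poly}(d,|\theta|,1/\epsilon')$ one can draw an $\epsilon'$-approximate sample of $\mu_\theta$, and estimate $e^{\Lambda(\theta)}$ within a factor $1\pm\epsilon'$ with probability $1-\epsilon'$.*

**Theorem 2.4** (Rezaei & Oveis Gharan, 2019, Theorem 1.3). *An $\epsilon$-approximate sample of a $k$-DPP can be generated with $O(k^5\log(k/\epsilon))$ calls to an oracle that, given $S$ with $|S|<k$, samples from the density proportional to $F_S$ on $\Omega$.*

## 3. A Convex Upper Bound for the Conditional Density

In this section we bound $\log F$ by a convex function determined by the body. We first regularize $F$. Put $M=14k^2d$ and

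$$G(x)=\max_{v\in\mathbb R^d}F(x+v)e^{-M|v|},\qquad G_\theta(x)=G(x)e^{\theta\cdot x}.$$

Then $G\ge F$, $G>0$, and $\log G$ is $M$-Lipschitz. Also $G(x)=\max_{f\in\mathcal F}f(x)^2$, where

$$\mathcal F=\{e^{-M|v|/2}f(\cdot+v):v\in\mathbb R^d,\ \|f\|_{\mathcal H}\le1,\ f|_S=0\}$$

is a subset of the unit ball of $\mathcal H$.

**Lemma 3.1.** $\int G\,d\mu\le2kZ$.

*Proof.* Let $V$ be the span of at most $k$ plane waves, and let $h\in V$. For $x\in\partial\Omega$, apply Theorem 2.1 to $\tau\mapsto h(\tau x)$ on the interval of length $1/d$ ending at $1+1/M$. On this interval $\tau^{d-1}$ varies by a factor at most $e$. Since $e\pi^2/4<7$,

$$\int_1^{1+1/M}|h(\tau x)|^2\tau^{d-1}d\tau\le\frac12\int_0^{1+1/M}|h(\tau x)|^2\tau^{d-1}d\tau .$$

Polar coordinates give $\int_{(1+1/M)\Omega}|h|^2\le2\int_\Omega|h|^2$. Note that $(1+1/M)\Omega$ contains $\Omega+v$ whenever $|v|\le1/M$.

Let $K_V(x)=\max_{h\in V}|h(x)|^2/\|h\|_{L^2(\mu)}^2$, so that $\int K_V\,d\mu=\dim V\le k$. Since $V$ is translation invariant, $K_V(x+v)\le2K_V(x)$ for $|v|\le1/M$. Iterating,

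$$\sup_v|h(x+v)|^2e^{-M|v|}\le2K_V(x)\|h\|^2_{L^2(\mu)}.$$

Integrate over $x$ and over the mixture that represents $F$. ∎

### 3.1. Decoupling and Averaging

Put $N=4k^2$.

**Lemma 3.2.** *Let $(X,Y)$ be a random pair with $G_\theta(X+Y)\ge a>0$ almost surely, and let $(X',Y')$ be an independent copy. Then $\mathbb P(G_\theta(X+Y')\ge a/N)\ge1/N$.*

*Proof.* Take $k+1$ independent copies $(x_i,y_i)$, $0\le i\le k$. By a union bound, it suffices to show that $G_\theta(x_i+y_j)\ge a/N$ for some $i\ne j$.

Suppose not, and put $b=\sqrt a/(2k)$. Relabel the pairs so that $y_0$ maximizes $\theta\cdot y_j$. Choose $f_j\in\mathcal F$ with $f_j(x_j+y_j)^2=G(x_j+y_j)$, and form the $k\times k$ matrix

$$\Phi_{ij}=f_j(x_i+y_j)\,e^{\theta\cdot(x_i+y_j)/2},\qquad1\le i,j\le k.$$

In absolute value, its diagonal entries are at least $2kb$ and its other entries are less than $b$.

Apply (1) with $x=x_i+y_0$ and $y=y_j-y_0$. This gives a matrix of rank at most $|S|<k$ that differs from $\Phi$ in entry $(i,j)$ by at most $\sqrt{G_\theta(x_i+y_0)}<b$. That matrix is strictly diagonally dominant and hence invertible, a contradiction. ∎

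**Lemma 3.3.** *Let $X$ be a bounded random vector with $G_\theta(X)\ge a>0$ almost surely. Let $\mathcal N\subset\mathbb R^d$ have at most $e^{O(d\ell)}$ elements. Then some point $m$ in the convex hull of the range of $X$ satisfies*

$$G_\theta(m)\ge ae^{-O(\ell^2)},\qquad u\cdot m\le\log\mathbb Ee^{u\cdot X}+\log N+1\quad\text{for all }u\in\mathcal N.$$

*Proof.* Let $X_0=X$. Let $X_{j+1}$ be the average of two independent copies of $X_j$, conditioned on $G_\theta\ge aN^{-j-1}$ at that average. By Lemma 3.2 for the pair $(X_j/2,X_j/2)$, the conditioning event has probability at least $1/N$. Thus

$$\mathbb Ee^{2^{j+1}u\cdot X_{j+1}}\le N\big(\mathbb Ee^{2^ju\cdot X_j}\big)^2,\qquad\text{and so}\qquad\mathbb Ee^{2^ju\cdot X_j}\le\big(N\,\mathbb Ee^{u\cdot X}\big)^{2^j}.$$

By Markov's inequality, $X_j$ violates the required inequality for a given $u$ with probability at most $e^{-2^j}$. Take $j=O(\ell)$ with $2^j>\log|\mathcal N|$. Then some value of $X_j$ violates none of them. ∎

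### 3.2. The Value at the Mean

**Lemma 3.4.** *Let $\rho$ be a probability measure with a positive log-concave density on $\Omega$ and mean $\bar\rho$. For every $\theta$, we have $G_\theta(\bar\rho)\le e^{O(\ell^5)}\int G_\theta\,d\rho$.*

*Proof.* Let $\mathcal C(b)$ be the class of such measures whose density is $e^{-b|x|^2/2}$ times a log-concave function. Let $c(b)$ be the best constant in the inequality over all $\rho\in\mathcal C(b)$ and all $\theta$. By Jensen's inequality,

$$\int G_\theta\,d\rho\ge G_\theta(\bar\rho)\exp\Big(-M\int|x-\bar\rho|\,d\rho\Big).$$

So $c(b)$ is finite, and $c(b)\le e$ for $b\ge dM^2$. Put $\tau_0=c/\ell^2$. We claim that

$$c(b)\le e^{O(\ell^2)}c(b'),\qquad b'=b+\tau_0\max(b,D^{-2}).$$

The lemma follows from $O(\ell^3)$ applications of the claim, starting at $b=0$.

Let $\rho\in\mathcal C(b)$, and apply Theorem 2.2 in affine coordinates that make $\rho$ isotropic. In the original coordinates $\mathrm{Cov}(\rho)^{-1}\succeq\max(b,D^{-2})I$, so $\tilde\rho:=\rho_{\tau_0}$ and all its tilts belong to $\mathcal C(b')$. We continue in the isotropic coordinates, where Lemmas 3.2 and 3.3 still hold and $\bar\rho=0$.

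Take two independent runs conditioned on $\mathcal E$, with final means $a$ and $a'$. Lemma 3.2 for the pair $(a,-a)$ shows that $G_\theta(a-a')\ge G_\theta(0)/N$ with probability at least $1/N$. Call the first run *good* if, given that run, this event has probability at least $1/(2N)$. Given $\mathcal E$, the first run is good with probability at least $1/(2N)$.

Fix a good first run $\tilde\rho$, and let $X$ be $a-a'$ conditioned on the event. By (2),

$$\mathbb Ee^{u\cdot X}\le4Ne^{u\cdot a+2\tau_0|u|^2}.$$

Apply Lemma 3.3 to a $\frac12$-net of the unit sphere, scaled by $\sqrt{(\log N)/\tau_0}$. We obtain a point $m$ with

$$G_\theta(m)\ge e^{-O(\ell^2)}G_\theta(0),\qquad|m-a|\le C\sqrt{\tau_0\log N}\le1/20 .$$

Let $\tilde\Lambda(u)=\log\int e^{u\cdot x}d\tilde\rho$. Since $\mathrm{Cov}(\tilde\rho)\succeq I/2$, the one-dimensional fact in Section 2.2 gives $\tilde\Lambda(u)\ge u\cdot a+|u|/15-\log4$. Hence $u\cdot m-\tilde\Lambda(u)$ attains its maximum at some $u$, and the maximum is at most $\log4$. The tilt of $\tilde\rho$ by this $u$ has mean $m$. Applying the definition of $c(b')$ to this tilt and the function $G_\theta e^{-u\cdot x}$ yields

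$$G_\theta(m)\le4c(b')\int G_\theta\,d\tilde\rho .$$

Finally, $\int G_\theta\,d\rho=\mathbb E\int G_\theta\,d\tilde\rho$, and good runs have unconditional probability at least $1/(4N)$. This proves the claim. ∎

Define

$$U(x)=\max_{|\theta|\le M}\big(\theta\cdot x-\Lambda(\theta)\big).$$

This function is convex, nonnegative and $M$-Lipschitz on $\mathbb R^d$.

**Corollary 3.5.** *For a large absolute constant $C$, the number $Z_1=e^{C\ell^5}Z$ satisfies $G\le Z_1e^U$ on $\mathbb R^d$.*

*Proof.* Apply Lemma 3.4 to $\mu_\theta$ and $G_{-\theta}$. Together with Lemma 3.1 this gives $G(m_\theta)\le Z_1e^{\theta\cdot m_\theta-\Lambda(\theta)}$.

Let $\theta$ attain the maximum in $U(x)$. Either $x=m_\theta$, or $|\theta|=M$ and $x-m_\theta$ is a positive multiple of $\theta$. In both cases $M|x-m_\theta|=\theta\cdot(x-m_\theta)$. Now use that $\log G$ is $M$-Lipschitz. ∎

## 4. Finding the Tilts

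We look for the exponentials that the functions $L(\cdot,z)$, $z\in S$, can reproduce accurately on a small grid. Set

$$t=\lceil10\ell\rceil,\qquad r=100t,\qquad\delta=e^{-10\ell},\qquad\gamma=e^{-C_1\ell^2},$$

where the absolute constant $C_1$ is fixed in Lemma 4.2. Let $\Sigma=\{\alpha\in\mathbb N^d:|\alpha|\le2t\}$, where $|\alpha|=\sum_j\alpha_j$. Then $|\Sigma|\le e^{O(\ell^2)}$.

Draw $x_0\sim\mu$. Let $E\subset\mathbb C^\Sigma$ be the span of the arrays $(L(x_0+\delta\alpha,z))_{\alpha\in\Sigma}$ for $z\in S$. Distances in $\mathbb C^\Sigma$ are measured in the sup norm.

By Lemma 3.1, with probability at least $1-\epsilon$ we have $G(x_0)\le2kZ/\epsilon$. In that case $F(x_0+\delta\alpha)\le Z_1$ for all $\alpha\in\Sigma$, and (1) gives

$$\mathrm{dist}\big((f(y+\delta\alpha))_{\alpha\in\Sigma},\,E\big)\le\sqrt{Z_1}\qquad\text{for all }y\in\mathbb R^d,\ \|f\|_{\mathcal H}\le1.\tag{3}$$

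**Definition 4.1.** A vector $\zeta\in\mathbb C^d$ is *admissible* if $\frac12\le|\zeta_j|\le2$ for all $j$ and $(\zeta^\alpha)_{\alpha\in\Sigma}$ is within $\gamma$ of $E$. Put $\theta(\zeta)=\frac2\delta(\log|\zeta_j|)_{j\le d}$.

Let $T_j$ be the shift, $(T_ja)(\alpha)=a(\alpha+e_j)$. Draw independent uniform vectors $v_1,\dots,v_r\in\{\pm1\}^d$ and put $y_i=\sum_jv_{ij}T_j$. The algorithm guesses the $r$ numbers $v_i\cdot\zeta$ and recovers all $d$ coordinates of $\zeta$ from them.

> **Algorithm 1** Listing the tilts
>
> Draw $x_0,v_1,\dots,v_r$, form $E$, and set $\Theta=\{0\}$.
>
> For each $\lambda\in\mathbb C^r$ with coordinates in a $\gamma$-net of the disc of radius $2d$:
>
> 1. Find the $a\in E$ that minimizes $|a(0)-1|^2+\sum_{i\le r}\sum_{|\alpha|<2t}|((y_i-\lambda_i)a)(\alpha)|^2+\gamma^2\|a\|_2^2$.
> 2. For each $j$, choose $\hat\zeta_j$ in a $\gamma$-net of the annulus $\frac12\le|\hat\zeta_j|\le2$ to minimize $\max_{0\le l\le t}|((T_j-\hat\zeta_j)^ta)(le_j)|$.
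> 3. Add $\theta(\hat\zeta)$ to $\Theta$.
>
> Return $\Theta$.

Step 1 is a least squares problem. The running time and $|\Theta|$ are $e^{O(\ell^3)}$, and every $\theta\in\Theta$ has norm $e^{O(\ell)}$.

**Correctness of the algorithm.** Write $(a\otimes a')(\alpha,\alpha')=a(\alpha)a'(\alpha')$ and $\Delta_j=T_j\otimes1-1\otimes T_j$. Let $\Sigma_0=\{le_j:0\le l\le t,\ j\le d\}$. Call $a\in\mathbb C^\Sigma$ an *$(\eta,\lambda)$-solution* if $\mathrm{dist}(a,E)\le\eta$ and $|((y_i-\lambda_i)a)(\alpha)|\le\eta$ for all $i\le r$ and $|\alpha|<2t$.

**Lemma 4.1.** *With probability at least $1-\epsilon$ over $v_1,\dots,v_r$, the following holds for all $\lambda\in\mathbb C^r$ and $0<\eta\le b$. If $a,a'$ are $(\eta,\lambda)$-solutions with entries bounded by $b$, then*

$$|(\Delta^\beta(a\otimes a'))(\alpha,0)|\le e^{O(\ell^2)}b\eta\qquad\text{for all }|\beta|=t,\ \alpha\in\Sigma_0.$$

*Proof.* Let $P(a,a',\alpha)$ be the symmetric $t$-tensor with entries $(\Delta_{j_1}\cdots\Delta_{j_t}(a\otimes a'))(\alpha,0)$. Let $W$ be the span of these tensors over $a,a'\in E$ and $\alpha\in\Sigma_0$. Then $\dim W\le k^2(dt+1)\le2^t$. We show that, with the stated probability, every symmetric $t$-tensor $P$ satisfies

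$$\|P\|\le e^{O(\ell^2)}\Big(\mathrm{dist}(P,W)+\max_{i\le r}\|P(v_i,\cdot)\|\Big)\tag{4}$$

in the Frobenius norm.

Draw $t$ further sign vectors $v_{r+1},\dots,v_{r+t}$. Each $t$-subset $I\subset[r+t]$ gives a functional $P\mapsto P(v_I)$ on $W$. Call $I$ *special* if its functional is not a linear combination of the others with coefficients of total absolute value at most $2^t$. By Cramer's rule, only members of a maximum volume basis of these functionals can be special. So at most $2^t$ sets are special.

By symmetry, $I_0=\{r+1,\dots,r+t\}$ is special with probability at most $2^t/\binom{r+t}t\le50^{-t}$. Hence, with probability at least $1-2^{-t}\ge1-\epsilon$ over $v_1,\dots,v_r$, its conditional probability of being special is at most $25^{-t}$. Fix such $v_1,\dots,v_r$.

For any $P$ we have $\mathbb E|P(v_{I_0})|^2=\|P\|^2$. Applying Khintchine's and Minkowski's inequalities in each of the $t$ arguments gives $\mathbb E|P(v_{I_0})|^4\le3^t\|P\|^4$. By the Paley–Zygmund inequality, $|P(v_{I_0})|^2\ge\|P\|^2/2$ with probability at least $3^{-t}/4>25^{-t}$.

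So this inequality holds for some outcome in which $I_0$ is not special. Every other set $I$ contains an index at most $r$, and thus $|P(v_I)|\le d^{t/2}\max_{i\le r}\|P(v_i,\cdot)\|$. Each functional has norm at most $d^{t/2}$. Expanding the functional of $I_0$ at the point of $W$ nearest to $P$ now gives (4).

Apply (4) to $P=P(a,a',\alpha)$. Replacing $a,a'$ by their nearest points in $E$ changes each entry of $P$ by at most $3\cdot2^tb\eta$ and produces an element of $W$. Moreover,

$$\sum_jv_{ij}\Delta_j=(y_i-\lambda_i)\otimes1-1\otimes(y_i-\lambda_i),$$

so each entry of $P(v_i,\cdot)$ is at most $2^tb\eta$. The lemma follows. ∎

Until the end of the proof of Theorem 1.2, we assume (3) and the conclusion of Lemma 4.1. Together they hold with probability at least $1-2\epsilon$.

**Lemma 4.2.** *If $C_1$ is large enough, then for every admissible $\zeta$ some $\theta\in\Theta$ satisfies $|\theta-\theta(\zeta)|\le1/D$.*

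*Proof.* The implied constants in this proof do not depend on $C_1$. Take $\lambda$ in the net with $|\lambda_i-v_i\cdot\zeta|\le\gamma$ for all $i$, and let $a'=(\zeta^\alpha)_\alpha$. At the point of $E$ nearest to $a'$, the objective in Step 1 is at most $e^{O(\ell^2)}\gamma^2$.

It follows that the minimizer $a$ has $|a(0)|\ge1/2$, and that $a$ and $a'$ are $(e^{O(\ell^2)}\gamma,\lambda)$-solutions bounded by $e^{O(\ell^2)}$. Lemma 4.1 with $\beta=te_j$ gives

$$\max_{0\le l\le t}|((T_j-\zeta_j)^ta)(le_j)|\le e^{O(\ell^2)}\gamma .$$

The left side is $e^{O(\ell^2)}$-Lipschitz in $\zeta_j$, so a bound of the same form holds for $\hat\zeta_j$.

Expand $(\hat\zeta_j-\zeta_j)^{2t}=((T_j-\zeta_j)-(T_j-\hat\zeta_j))^{2t}$. Each term is $(T_j-\zeta_j)^t$ or $(T_j-\hat\zeta_j)^t$ times a polynomial of degree $t$ in $T_j$. Applying the expansion to $a$ and evaluating at $0$ gives $|\hat\zeta_j-\zeta_j|^{2t}\le e^{O(\ell^2)}\gamma$. For large $C_1$ this yields $|\hat\zeta_j-\zeta_j|\le\delta/(4\sqrt d\,D)$, which suffices. ∎

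## 5. Every Peak Is Explained by a Tilt

We now show that wherever Corollary 3.5 is nearly tight, the maximum defining $U$ is nearly matched by the zero tilt or an admissible one.

**Proposition 5.1.** *Let $m\in\Omega$ satisfy $G(m)\ge e^{-O(\ell^5)}Z_1e^{U(m)}$. Then*

$$\theta\cdot m-\Lambda(\theta)\ge U(m)-O(\ell^8)$$

*for $\theta=0$, or for $\theta=\theta(\zeta)$ with $\zeta$ admissible.*

The proof starts from a function that is large at $m$ and combines its translates into an approximate exponential.

Let $R=U(m)$. If $R\le\ell^8$ then $\theta=0$ works, so assume $R>\ell^8$. Choose $f\in\mathcal F$ with $f(m)^2=G(m)$. For $n\in\mathbb Z^d$ and $\tau>0$, define

$$\varphi(n)=\frac{f(m+\delta n)}{\sqrt{Z_1e^R}},\qquad\omega_\tau(n)=\frac\tau2\Big(U\big(m+\delta n/\tau\big)-R\Big).$$

Then $|\varphi|\le e^{\omega_1}$ and $|\varphi(0)|\ge e^{-O(\ell^5)}$. As a function on $\mathbb R^d$, each $\omega_\tau$ is $(\delta M/2)$-Lipschitz, vanishes at $0$, and is at least $-\tau R/2$. Convexity of $U$ gives $\omega_{\tau+\tau'}(n+n')\le\omega_\tau(n)+\omega_{\tau'}(n')$. In particular, $\omega_\tau$ is nonincreasing in $\tau$.

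For a Laurent polynomial $p=\sum_np_nT^n$ in the shifts and a sequence $g$ on $\mathbb Z^d$, put

$$\|p\|_\tau=\sum_n|p_n|e^{\omega_\tau(n)},\qquad|g|_\tau=\sup_n|g(n)|e^{-\omega_\tau(n)}.$$

These norms satisfy

$$\|pp'\|_{\tau+\tau'}\le\|p\|_\tau\|p'\|_{\tau'},\qquad|pg|_\tau\le\|p\|_{\tau'}|g|_{\tau+\tau'}.\tag{5}$$

In each of them, $T_j^{\pm1}$ has operator norm at most $e^{\delta M/2}\le2$. Write $\langle p\rangle=(p\varphi)(0)$. Since $|\varphi|_{1/2}\le1$, we have $|\langle p\rangle|\le\|p\|_{1/2}$.

Set

$$s=\frac1{28r},\qquad\kappa=\gamma^{4t^2},\qquad\eta=\kappa^{6t^2},\qquad B=\eta^{-70r},\qquad B'=B(5/\gamma^2)^t.$$

Then $\log(1/\eta)$ is of order $\ell^6$ and $B'=e^{O(\ell^7)}$. Therefore $\eta\le|\varphi(0)|$ and $B'e^{-R/4}\le\eta$.

Let $\mathcal G$ be the closure of $\{p\varphi:\|p\|_{1/2-s}\le1\}$ under pointwise convergence. By (5), $|g|_s\le1$ on $\mathcal G$. So $\mathcal G$ is compact and absolutely convex, and $T_j\mathcal G\subset2\mathcal G$. A polynomial with $\|p\|_{1/2-s}\le1$ has $\sum_n|p_n|\le e^{(1/2-s)R/2}$. Hence (3) gives

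$$\mathrm{dist}\big((g(n+\alpha))_{\alpha\in\Sigma},E\big)\le e^{-R/4-sR/2}\qquad(g\in\mathcal G,\ n\in\mathbb Z^d).\tag{6}$$

### 5.1. An Approximate Eigenvector for the Random Forms

**Lemma 5.2.** *There are $\lambda\in\mathbb C^r$ and $g\in B\mathcal G$ such that $g(0)=1$ and $|(y_i-\lambda_i)g|_s\le\eta$ for all $i\le r$.*

*Proof.* Suppose not. We build a certificate of this for each $\lambda$, glue the certificates, and contradict an integral identity.

*Local certificates.* Call a Laurent polynomial $w$ *negligible* if $|\langle wp\rangle|\le\|p\|_{1/2-s}/B$ for all $p$. The negligible polynomials form an absolutely convex set.

Fix $z\in\mathbb C^r$. By compactness, finitely many of the constraints $|((y_i-z_i)g)(n)|\le\eta e^{\omega_s(n)}$ already exclude every $g\in B\mathcal G$ with $g(0)=1$. Considering $g=p\varphi/\langle p\rangle$, we see that every $p$ satisfies

$$|\langle p\rangle|\le\max\Big\{\frac{\|p\|_{1/2-s}}B,\ \max_{(i,n)}\frac{|\langle T^n(y_i-z_i)p\rangle|}{\eta e^{\omega_s(n)}}\Big\},$$

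where $(i,n)$ ranges over that finite set. By the Hahn–Banach theorem there is a tuple of Laurent polynomials $q^z=(q^z_1,\dots,q^z_r)$ such that $\sum_i\|q_i^z\|_s\le1/\eta$ and

$$w^z:=1-q^z\cdot(y-z)\quad\text{is negligible}.$$

Here and below the dot product is bilinear.

*Gluing.* Let $z$ range over the grid of mesh $\eta^3$ in $\mathbb C^r=\mathbb R^{2r}$. Let $\psi_z$ be a smooth product partition of unity such that $|\lambda_i-z_i|\le2\eta^3$ on the support of $\psi_z$, and $\sum_z|\partial\psi_z|\le C\eta^{-3}$ for each first partial derivative. Let $\chi=\chi(|\lambda|^2)$ increase smoothly from $0$ on $|\lambda|\le\eta^{-2}$ to $1$ on $|\lambda|\ge2\eta^{-2}$, with gradient at most $1$ in $\lambda$. Define

$$q^\circ(\lambda)=-\chi\,\bar\lambda/|\lambda|^2,\qquad q=q^\circ+(1-\chi)\sum_z\psi_zq^z,\qquad w=1-q\cdot(y-\lambda).$$

Then $w=w'+w''$, where $w'=(1-\chi)\sum_z\psi_zw^z$ is negligible and

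$$w''=(1-\chi)\sum_z\psi_z\,q^z\cdot(\lambda-z)+\chi\,\frac{\bar\lambda\cdot y}{|\lambda|^2}.$$

Write $\bar\partial_j=\partial/\partial\bar\lambda_j$. On the ball $|\lambda|\le2\eta^{-2}$ we have

$$\|w''\|_s\le\eta,\qquad\|w\|_s\le\eta^{-4},\qquad\|\bar\partial_jq_i\|_s\le\eta^{-5}.\tag{7}$$

*The identity.* Consider the Laurent polynomial

$$\mathcal I(q)=\int_{\mathbb C^r}w^{13r}\det(\bar\partial_jq_i)\,d\lambda .$$

With $\tau=|\lambda|^2$, direct differentiation gives $\det(\bar\partial_jq_i^\circ)=(-1)^r(\chi/\tau)^{r-1}\chi'(\tau)$. Since $q=q^\circ$ outside the ball, the integrand vanishes there. All its values lie in a finite-dimensional space.

The integral is unchanged by compactly supported variations $\dot q$. Indeed, writing $\mathrm{cof}_{ij}$ for the cofactors, its first variation is

$$\int\Big(-13r\,w^{13r-1}\,\dot q\cdot(y-\lambda)\det+\,w^{13r}\sum_{i,j}\mathrm{cof}_{ij}\,\bar\partial_j\dot q_i\Big)d\lambda .$$

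Integrate the second term by parts. The identities $\sum_j\bar\partial_j\mathrm{cof}_{ij}=0$ and $\sum_j\mathrm{cof}_{ij}\,\bar\partial_jw=-(y_i-\lambda_i)\det$ show that it cancels the first. Thus $\mathcal I(q)=\mathcal I(q^\circ)$.

For $q^\circ$ we have $w=1-\chi+\chi\,\bar\lambda\cdot y/|\lambda|^2$. Terms containing $\bar\lambda\cdot y$ integrate to zero, by the symmetry $\lambda\mapsto e^{i\vartheta}\lambda$. Polar coordinates then give

$$\mathcal I(q)=\frac{(-\pi)^r}{(r-1)!}\int_0^1(1-\chi)^{13r}\chi^{r-1}d\chi=(-\pi)^r\frac{(13r)!}{(14r)!}.$$

In particular, $|\langle\mathcal I(q)\rangle|\ge(14r)^{-r}\eta$.

*The contradiction.* By (5) and (7), $\|\det\|_{rs}\le r!\,\eta^{-5r}\le\eta^{-6r}$. Since $14rs=1/2$, we get $|\langle(w'')^{13r}\det\rangle|\le\eta^{7r}$. Also,

$$\big(w^{13r}-(w'')^{13r}\big)\det=w'p,\qquad p=\det\cdot\sum_{l<13r}w^l(w'')^{13r-1-l},$$

and $\|p\|_{1/2-s}\le\eta^{-58r}$. As $w'$ is negligible, $|\langle w'p\rangle|\le\eta^{12r}$. The ball has volume at most $\eta^{-5r}$. Therefore $|\langle\mathcal I(q)\rangle|\le2\eta^{2r}<(14r)^{-r}\eta$, a contradiction. ∎

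### 5.2. An Approximate Eigenvector for All Shifts

Put $A=(2/s)\log(2B')=O(\ell^8)$, and define

$$|g|_*=\sup_{0<\tau\le s}e^{-A\tau}|g|_\tau=\sup_n|g(n)|e^{-\omega_*(n)},\qquad\omega_*=\inf_{0<\tau\le s}(\omega_\tau+A\tau).$$

The weight $\omega_*$ is $(\delta M/2)$-Lipschitz and at least $-sR/2$. Also $|g(0)|\le|g|_*\le|g|_s$. On sequences in two variables, $|\cdot|_*$ denotes the sup norm with the product weight, so that $|g\otimes g'|_*=|g|_*|g'|_*$.

**Lemma 5.3.** *There are $h'\in B'\mathcal G$ and $\zeta\in\mathbb C^d$ such that $|h'|_*=1$ and $|(T_j-\zeta_j)h'|_*\le\gamma^2$ for all $j\le d$.*

*Proof.* Take $g,\lambda$ from Lemma 5.2 and put $h=g/|g|_*\in B\mathcal G$. For each $n$, the array $e^{-\omega_*(n)}(h(n+\alpha))_{\alpha\in\Sigma}$ is bounded by $2$. By (6) and Lemma 5.2, it is a $(2\eta,\lambda)$-solution. Applying Lemma 4.1 to pairs of these arrays gives

$$|\Delta^\beta(h\otimes h)|_*\le e^{O(\ell^2)}\eta\le\kappa^{5t^2}\qquad(|\beta|=t).\tag{8}$$

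*A few coordinates.* Choose $n_0$ with $|h(n_0)|\ge e^{\omega_*(n_0)}/2$. Take $\beta=te_j$ in (8), fix the second variable at $n_0$, and divide by $h(n_0)$. This gives a monic polynomial $P_j$ of degree $t$ with $|P_j(T_j)h|_*\le2\kappa^{5t^2}$. Its coefficient of degree $t-l$ is at most $4t^l$ in absolute value, so its roots $z_{j,1},\dots,z_{j,t}$ have modulus at most $8t$. Each factor $T_j-z_{j,l}$ therefore has operator norm at most $1/\kappa$.

Let $J\subset[d]$ with $1\le|J|\le t$. For $\beta\in\{0,\dots,t\}^J$, put

$$h_\beta=\prod_{j\in J}\prod_{l\le\beta_j}(T_j-z_{j,l})\,h .$$

Choose $\beta$ to maximize $\kappa^{-|\beta|}|h_\beta|_*$. This quantity equals $1$ at $\beta=0$, and it is at most $2\kappa^{3t^2}$ if some $\beta_j=t$. So the maximizer has every $\beta_j<t$.

Put $h^J=h_\beta/|h_\beta|_*$ and $\zeta_j^J=z_{j,\beta_j+1}$. By maximality,

$$|(T_j-\zeta^J_j)h^J|_*\le\kappa\qquad(j\in J).$$

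In particular $|\zeta_j^J|\le3$. Moreover, $h^J=p_Jh$ for a polynomial $p_J$ in the shifts with operator norm at most $\kappa^{-2t^2}$.

*Consistency.* Put $\zeta_j=\zeta_j^{\{j\}}$. For $j\in J$, apply $p_J\otimes p_{\{j\}}$ to (8) with $\beta=te_j$. This gives $|\Delta_j^t(h^J\otimes h^{\{j\}})|_*\le\kappa$. Replacing the shifts by their approximate eigenvalues costs at most $C^t\kappa$. Hence $|\zeta_j^J-\zeta_j|\le C\kappa^{1/t}$.

Next let $|\beta|=t$, and let $J$ be the support of $\beta$. Apply $1\otimes p_J$ to (8), and replace the shifts in the second variable by their approximate eigenvalues. This gives $|(T-\zeta^J)^\beta h|_*\le C^t\kappa$. Combining the two bounds,

$$|(T-\zeta)^\beta h|_*\le C^t\kappa^{1/t}<\gamma^{2t}\qquad(|\beta|=t).$$

*All coordinates.* Maximize $\gamma^{-2|\beta|}|(T-\zeta)^\beta h|_*$ over $\beta\in\mathbb N^d$ with $|\beta|\le t$. The maximum is at least $1$, so it is attained with $|\beta|<t$. Let $h'$ be $(T-\zeta)^\beta h$ divided by its norm. By maximality, $|(T_j-\zeta_j)h'|_*\le\gamma^2$ for all $j$. Since $(T_j-\zeta_j)\mathcal G\subset5\mathcal G$, we have $h'\in B'\mathcal G$. ∎

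### 5.3. Proof of Proposition 5.1

Take $h',\zeta$ from Lemma 5.3 and put $\theta=\theta(\zeta)$. The shifts and their inverses have norm at most $e^{\delta M/2}$. Hence $e^{-\delta M}\le|\zeta_j|\le e^{\delta M}$ and $|\theta_j|\le2M$.

Choose $n_0$ with $|h'(n_0)|\ge e^{\omega_*(n_0)}/2$. The array $(h'(n_0+\alpha)/h'(n_0))_{\alpha\in\Sigma}$ is within $C^t\gamma^2$ of $(\zeta^\alpha)_\alpha$. By (6) it is also within $2B'e^{-R/4}\le2\eta$ of $E$. So $\zeta$ is admissible.

For $s/2<\tau\le s$ we have $e^{-A\tau}|h'|_\tau\le e^{-As/2}B'=1/2$. Therefore

$$\sup_{0<\tau\le s/2}e^{-A\tau}|h'|_\tau=1.\tag{9}$$

Fix $x\in\Omega$ and put $\sigma=\sqrt\delta\le s/2$. Let $n\in\mathbb Z^d$ be the coordinatewise rounding of $\sigma(x-m)/\delta$. Then $\delta M\|n\|_1\le1$, so $|\zeta^n|\ge1/e$, and telescoping gives

$$|(T^n-\zeta^n)h'|_*\le C\|n\|_1\gamma^2\le\delta .$$

For $\tau\le s/2$, (5) and $|h'|_*=1$ give $e^{-A\tau}|T^nh'|_\tau\le e^{\omega_\sigma(n)+A\sigma}$. Together with (9), this yields $|\zeta^n|\le e^{\omega_\sigma(n)+A\sigma}+\delta$.

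Now $\log|\zeta^n|=\delta\,\theta\cdot n/2$. Taking logarithms and undoing the rounding,

$$\frac\sigma2\,\theta\cdot(x-m)\le\frac\sigma2\big(U(x)-R\big)+A\sigma+O(\delta Md).$$

Thus $\theta\cdot(x-m)\le U(x)-R+2A+1$ for every $x\in\Omega$.

Take $x=m_\theta$. The function $\theta'\mapsto\theta'\cdot m_\theta-\Lambda(\theta')$ is maximized over $\mathbb R^d$ at $\theta$, so $U(m_\theta)\le\theta\cdot m_\theta-\Lambda(\theta)$. We conclude that $\theta\cdot m-\Lambda(\theta)\ge R-2A-1$. ∎

## 6. The Conditional Sampler

**Proof of Theorem 1.2.** Since $F\le G$, it suffices to prove the bound for $G$. Suppose that it fails. On $\Omega$, the function $\log G$ varies by at most $2MD$. So for some $a>0$ the set

$$\Omega_a=\{x\in\Omega:a\le G(x)<2a,\ G(x)>QZ\,\Pi_\Theta(x)\}$$

satisfies $a\,\mu(\Omega_a)\ge Ze^{-O(\ell)}$.

For $x\in\Omega$, moving $\theta$ by $1/D$ changes $\theta\cdot x-\Lambda(\theta)$ by at most $2$. Apply Lemma 3.3 to $G$, a uniform point $X$ of $\Omega_a$, and a $(1/D)$-net of $B(0,M)$. Since $\mathbb Ee^{u\cdot X}\le e^{\Lambda(u)}/\mu(\Omega_a)$, we obtain $m\in\mathrm{conv}(\Omega_a)$ with

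$$G(m)\ge ae^{-O(\ell^2)},\qquad U(m)\le\log(1/\mu(\Omega_a))+\log N+3 .$$

Hence $G(m)e^{-U(m)}\ge Ze^{-O(\ell^2)}\ge Z_1e^{-O(\ell^5)}$, and Proposition 5.1 applies to $m$. With Lemma 4.2 and Corollary 3.5, it gives

$$\Pi_\Theta(m)\ge e^{U(m)-O(\ell^8)}\ge\frac{G(m)}{Z_1}e^{-O(\ell^8)}\ge\frac aZe^{-O(\ell^8)}.$$

On the other hand, $\Pi_\Theta$ is convex and is less than $2a/(QZ)$ on $\Omega_a$. So $\Pi_\Theta(m)\le2a/(QZ)$. This is a contradiction when $Q=e^{C\ell^8}$ with $C$ large. ∎

We turn the domination into a sampler by importance resampling, which does not require knowing $Z$.

> **Algorithm 2** Conditional sampling
>
> 1. Compute $\Theta$ by Algorithm 1, and put $n=\lceil Q|\Theta|/\epsilon\rceil$.
> 2. Draw independent points $X_1,\dots,X_n$ from $\frac1{|\Theta|}\sum_{\theta\in\Theta}\mu_\theta$.
> 3. Return $X_i$ with probability proportional to $F(X_i)/\Pi_\Theta(X_i)$. If all these weights vanish, return $X_1$.

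**Lemma 6.1.** *For $S$ as in Theorem 1.2, Algorithm 2 can be implemented in time $e^{O(\ell^8)}$ so that it returns an $O(\epsilon)$-approximate sample from the density proportional to $F_S$ on $\Omega$.*

*Proof.* First suppose that the draws and the values $\Lambda(\theta)$ are exact, and that $\Theta$ satisfies the conclusion of Theorem 1.2. Put $w=|\Theta|F/\Pi_\Theta$. Relative to the proposal, the target has density $w/Z$, and $w$ has mean $Z$. By Jensen's inequality, the output has density at least

$$n\,\mathbb E\,\frac{w(x)}{w(x)+\sum_{i\ge2}w(X_i)}\ge\frac{n\,w(x)}{w(x)+(n-1)Z}.$$

Where $F\le QZ\,\Pi_\Theta$, we have $w\le\epsilon nZ$, so this density is at least $w/((1+\epsilon)Z)$. That region has target probability at least $1-\epsilon$. The total variation error is therefore at most $2\epsilon$.

Now use Theorem 2.3 with $\epsilon'=\epsilon/n$ for $x_0$, for the points $X_i$, and for the numbers $e^{\Lambda(\theta)}$. These approximations, and the failure probability of Algorithm 1, add $O(\epsilon)$ to the error. ∎

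**Proof of Theorem 1.1.** Consider the algorithm of Theorem 2.4 with an exact oracle. Almost surely, every set $S$ that it queries has $\det_L(S)>0$. It also has $\int F_S\,d\mu>0$, since otherwise $L$ would have rank less than $k$ on $\Omega$ and the $k$-DPP would be undefined.

Replace each of the $O(k^5\log(k/\epsilon))$ oracle calls by Algorithm 2, with an error parameter equal to $c\epsilon$ divided by the number of calls. This changes $\ell$ only by a constant factor. Coupling the two runs call by call, and running Theorem 2.4 with error $\epsilon/2$, bounds the total error by $\epsilon$. ∎

## 7. Conclusion and Future Directions

For continuous stationary kernels on convex bodies, the Gibbs sampler for a $k$-DPP can be simulated in quasi-polynomial time from kernel evaluations and membership queries, with no assumption on the spectrum.

The bound is not polynomial, and with exponent $8$ the algorithm is not practical. Whether polynomial time is possible for this whole class remains open. It would also be useful to obtain logarithmic dependence on $1/\epsilon$. Finally, we assumed exact arithmetic; a bit complexity bound would have to account for how small $F_S$ can be.
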